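\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cur}{\mathsf{cur}}
\newcommand{\fen}{\mathsf{fen}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\pend}{\mathsf{pend}}
\newcommand{\acq}{\mathsf{acq}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\mv}{\mathsf{mv}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\plain}{\mathsf{plain}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\wrt}{\mathsf{write}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\silent}{\rightsquigarrow}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Fam}{\mathcal{B}}
\newcommand{\Tr}{\mathcal{T}}

\title{Qualitative Stochastic Games for Append-Only Weak Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

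\begin{abstract}
We consider the verification and synthesis of finite-state concurrent programs against $\omega$-regular properties, when the scheduler is an adversary and a weak memory propagates writes at random. Abdulla, Atig, Godbole, Krishna, and Vahanwala left the resulting infinite-state Markov decision processes and $2\frac12$-player games as open directions. We solve their qualitative problems for a generic operational model in which writes are appended to per-location coherence orders. The model includes Strong Release-Acquire, as well as its combinations with relaxed accesses and cumulative fences. Propagation delays are unbounded, but local transaction buffers must be bounded.

We assume that the players have perfect information, that the scheduler may pause, that every batch of silent updates is possible, and that in each round the memory synchronizes fully with probability bounded away from zero. We then prove that almost-sure and limit-sure winning coincide, are independent of the probabilities, and are decidable. Strategies are unrestricted. The proof rests on a structural theorem: the states of the model are well-quasi-ordered by a simulation. This theorem also settles the reachability queries to which Abdulla et al.\ reduce fair model checking, for their coherent message propagation unit with bounded buffers.
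\end{abstract}

\section{Introduction}

The author of a concurrent program controls neither the order in which its processes take steps, nor the time at which a write of one process becomes visible to another. Under Sequential Consistency (SC), only the first of these is in doubt. Under weak memory both are, and a proof of liveness needs an assumption about each.

Abdulla et al.\ \cite{unified} treat the two alike: their fairness notions amount to resolving all nondeterminism at random. This is plausible for the memory. For the scheduler it is optimistic, because it excludes livelocks that depend on a regular scheduling pattern. Lahav et al.\ \cite{makingfair} instead leave both to an adversary, who must only run each process and propagate each write eventually. This is the customary treatment of the scheduler, but it is pessimistic about the memory. We study the combination proposed in \cite[Sec.~7.1]{unified}: an adversarial scheduler and a random memory.

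\begin{figure}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l||l}
\texttt{while (true) \{} & \texttt{while (true) \{}\\
\texttt{\ \ x = 0; barrier;} & \texttt{\ \ y = 0; barrier;}\\
\texttt{\ \ x = 1; a = y;} & \texttt{\ \ y = 1; b = x;}\\
\texttt{\ \ barrier; \}} & \texttt{\ \ barrier; \}}
\end{tabular}
\caption{Repeated store buffering. An iteration is \emph{stale} if it ends with $a=b=0$.}
\label{fig:sb}
\end{figure}

The program in Fig.~\ref{fig:sb} shows that this combination differs from all the alternatives.
\begin{itemize}
\item ``Some iteration is stale'' holds under the fairness of \cite{unified}. A scheduler falsifies it by running the processes slowly.
\item ``Some iteration is not stale'' fails under eventual propagation. With a random memory, it holds almost surely against every scheduler that keeps both processes running.
\item ``Only finitely many iterations are stale'' holds under SC. With a random memory, a scheduler can falsify it almost surely.
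\end{itemize}

\subsection{Preliminaries: Programs and Verification Goal}

A program has a fixed finite set of finite-state processes, which share a finite set $\X$ of locations over a finite domain $\D$. It may toss coins, and it may leave some choices to a \emph{controller}. The specification is an $\omega$-regular property of the sequence of global control states. It can include, as a premise, any $\omega$-regular fairness assumption on the scheduler, such as process fairness or transition fairness on control states.

The \emph{synthesis} problem asks whether the controller can make the specification hold with probability $1$ against every scheduler. This is a $2\frac12$-player game. If the controller has no choices, we obtain the \emph{verification} problem, which concerns a Markov decision process (MDP). Both have infinitely many states, since any number of writes can be under propagation.

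\subsection{Modeling the System}

We work with \emph{view machines}. Each location has a list of messages, and each write is appended to the end of its list. A view selects one message per location. Messages and processes carry views, which instructions combine in ways that depend on the memory model.

View machines capture the message propagation unit of \cite[Sec.~2.3]{unified} with per-location coherence. This is the component that \cite{unified} uses for POWER and for Strong Release-Acquire (SRA). Bounded transaction buffers fit into the finite control. Restrictions of this kind are unavoidable: even reachability is undecidable under POWER with unbounded speculation \cite{powerundec}, and under Release-Acquire (RA), where a write can enter the middle of a list \cite{raundec,raundec2}.

\subsection{Fairness and Verification}

We require of the memory that, after each instruction, every batch of silent updates is possible, and that full synchronization has probability at least some $\varepsilon>0$. The probabilities may depend on the history, and need not be known. Both players see the entire history, including the state of the memory. As the system is asynchronous, the scheduler may let time pass without running any process, though not forever.

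There are two obstacles to decidability. The first is that the known decision procedure for SRA \cite{lahavboker} uses a different semantics, in which each process guesses its future reads. That semantics has the right traces. In a game, however, it matters when a choice is made, so we need a well-quasi-order on the actual states of the memory.

The second obstacle is that a player with unbounded memory may take a sequence of ever smaller risks, and survive all of them with positive probability. For lossy channel systems, unrestricted strategies make qualitative analysis undecidable already for MDPs \cite{bbs}, and the algorithm for parity games assumes finite-memory strategies \cite{acms}.

\subsection{Our Contributions}

\begin{description}
\item[Modeling] We prove that the states of a view machine are well-quasi-ordered by a decidable simulation (Lemma~\ref{lem:sim} and Thm.~\ref{thm:wqo}). Consequently, alternating reachability is decidable when silent updates are chosen existentially (Thm.~\ref{thm:alt}). To our knowledge, even control state reachability was not known to be decidable for the coherent propagation unit of \cite{unified}. The model checking results of \cite{unified} thus become unconditional for this unit with bounded buffers (Cor.~\ref{cor:markov}).
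\item[Verification and synthesis] Under the assumptions above, we compute a finite stochastic game that is qualitatively equivalent to the infinite one (Thm.~\ref{thm:main}). For all $\omega$-regular objectives and for either player, almost-sure winning is therefore decidable and coincides with limit-sure winning. Strategies may use unbounded memory and randomization, and winning strategies can be computed without knowing the probabilities.
\end{description}

\subsubsection{Structure of the Paper}
We define the model in Sec.~\ref{sec:model} and instantiate it in Sec.~\ref{sec:inst}. In Sec.~\ref{sec:games}, we reduce the games to alternating reachability, which we solve in Sec.~\ref{sec:reach}. Related work is discussed in Sec.~\ref{sec:related}, and we conclude in Sec.~\ref{sec:concl}.

\section{Modeling}
\label{sec:model}

We fix the processes, the sets $\X$ and $\D$, and a finite set of \emph{view registers}. The registers include a \emph{current view} $\cur_p$ for each process $p$. Describing weak memory with views is standard; see \cite{promising}.

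\subsection{States}

A \emph{store} gives each location $x$ a nonempty list of \emph{messages} $(x,0),\dots,(x,n_x)$. A \emph{view} is a function $V$ on $\X$ with $V(x)\in\{0,\dots,n_x\}$. We say that $V$ \emph{points to} the messages $(x,V(x))$. Each message has a value $\val(x,i)\in\D$ and a view $\mv(x,i)$.

Views are ordered pointwise, with join $\sqcup$ and least element $\bot$. We use two further operations:
\[
\tp_x(V)=V[x\mapsto n_x],\qquad \acq_x(V)=V\sqcup\mv(x,V(x)).
\]
The first moves to the last message at $x$. The second acquires the view of the message that $V$ points to at $x$. Note that $\acq_x$ need not be monotone.

\begin{definition}[State]
A \emph{state} $S$ consists of a store and a view $r^S$ for each register $r$. Its \emph{size} is its number of messages. Its \emph{observation} $\obs(S)$ lists the values $\val(x,\cur_p^S(x))$ and the \emph{last values} $\val(x,n_x)$, for all $x$ and $p$. The state is \emph{plain} if it has one message per location.
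\end{definition}

There are finitely many observations, and finitely many states of each size. A plain state has only one view, and so is determined by its values. We write $\plain(S)$ for the plain state that holds the last values of $S$.

\subsection{Commands}

\emph{Terms} are given by the grammar
\[
t ::= \bot \mid r \mid t\sqcup t \mid \tp_x(t) \mid \acq_x(\cur_p) \mid \acq_x(\tp_x(t)).
\]
Thus a message can be acquired only if it is current for some process or is last in its list. A term $t$ evaluates in $S$ to a view $t^S$.

\begin{definition}[Command]
A \emph{command} $\kappa$ consists of simultaneous assignments $r:=t_r$ to some registers, optionally followed by one operation $\wrt(p,x,d,t)$. All terms are evaluated in the state before the command. The write appends a message with value $d$ and view $t$ to the list of $x$, and then sets the $x$-entry of $\cur_p$ to this message.
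\end{definition}

We write $\kappa(S)$ for the resulting state, and $\skp$ for the empty command.

\subsection{Silent Updates}

We write $S\silent T$ if either
\begin{itemize}
\item $T$ agrees with $S$, except that $\cur_p^T\ge\cur_p^S$ for every $p$; or
\item $T=\plain(S)$, in which case we say that the memory \emph{settles}.
\end{itemize}
This relation is reflexive and finitely branching, and it preserves last values. In the instances of Sec.~\ref{sec:inst}, current views never decrease. There, settling amounts to propagating all writes to all processes and collecting the garbage.

\subsection{Programs}

\begin{definition}[Arena]
An \emph{arena} has a finite set $C$ of control states with an initial state $c_0$, and finite nonempty sets $A$ of \emph{scheduler options}, $B$ of \emph{controller options}, and $G$ of \emph{die faces}. Its transition function
\[
\delta(c,o,a,b,g)=(c',\kappa,k)
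\]
maps a control state, an observation, two options, and a face to a control state, a command, and a \emph{priority} $k\in\{0,\dots,\ell\}$. There is an option $\wait\in A$ for which $\delta(c,o,\wait,b,g)=(c,\skp,0)$ always holds.
\end{definition}

A \emph{configuration} is a pair $(c,T)$ of a control state and a state. It is plain if $T$ is. The initial configuration $s_0$ consists of $c_0$ and a given plain state. A \emph{round} from $(c,T)$ proceeds as follows.
\begin{enumerate}
\item The scheduler picks $a\in A$, and then the controller picks $b\in B$.
\item A face $g\in G$ is drawn uniformly. Let $\delta(c,\obs(T),a,b,g)=(c',\kappa,k)$. The round has priority $k$.
\item The memory draws $T'$ with $\kappa(T)\silent T'$. The next configuration is $(c',T')$.
\end{enumerate}
The controller (she) wins a play if the largest priority that occurs infinitely often is even. Otherwise the scheduler (he) wins. In particular, he loses if he waits forever.

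To obtain an arena from a program, we compose its global control state with a deterministic parity automaton for the specification. The automaton moves and supplies the priority in every round other than a wait. A scheduler option selects a process, and resolves any nondeterminism that does not belong to the controller.

\section{Instantiating Our Model}
\label{sec:inst}

In each instance, a read of $x$ by $p$ returns $\val(x,\cur_p(x))$, and a read-modify-write (RMW) returns the last value of $x$. Both values are part of the observation. It remains to give the commands. We abbreviate $\acq_x(\tp_x(\cur_p))$ by $u_{p,x}$.

\subsection{Release, Acquire, and Relaxed Accesses}

Following \cite{promising}, we give each process two further registers, $\rel_p$ and $\pend_p$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Instruction of $p$} & \textbf{Command}\\ \hline
acquire read of $x$ & $\cur_p:=\acq_x(\cur_p)$\\
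release write of $d$ to $x$ & $\wrt(p,x,d,\cur_p)$\\
RMW writing $d$ to $x$ & $\cur_p:=u_{p,x}$; $\wrt(p,x,d,u_{p,x})$\\ \hline
relaxed read of $x$ & $\pend_p:=\pend_p\sqcup\acq_x(\cur_p)$\\
relaxed write of $d$ to $x$ & $\wrt(p,x,d,\rel_p)$\\
acquire fence & $\cur_p:=\cur_p\sqcup\pend_p$\\
release fence & $\rel_p:=\cur_p$\\ \hline
\end{tabular}
\end{center}
The first three rows give SRA \cite{taming}, that is, the view semantics of RA in which every write takes the largest timestamp. The usual freedom of a read to pick a later message is supplied by a silent update before it. The remaining rows add relaxed accesses and fences under the same discipline of timestamps.

\subsection{The Message Propagation Unit}
\label{sec:unit}

The unit of \cite[Sec.~2.3]{unified} keeps a partial order of writes and fences, in which the writes to each location form a chain. It records which writes each process has seen, and which are redundant to it. New elements are always maximal, so the predecessors of an element never change.

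We represent a downward closed set by the view that points to its latest write at each location, or to the initial write if it has none. We let $\mv(v)$ represent the strict predecessors of a write $v$. A register $\fen_p$ represents the predecessors of the latest fence of $p$. Finally, $\cur_p(x)$ is the earliest write to $x$ that is not redundant to $p$. The rules of the unit then read as follows.
\begin{description}
\item[Silent update] This increases one entry of one current view.
\item[Read] The write read is the earliest non-redundant one. A write becomes redundant if a later write to its location lies below the write read. This is $\cur_p:=\acq_x(\cur_p)$.
\item[Write] The new message is placed above the latest fence of $p$ and the last write to $x$. This is $\wrt(p,x,d,\acq_x(\tp_x(\fen_p)))$.
\item[Fence] The fence is placed above the earlier fences of $p$ and the writes seen by $p$. By induction on the run, each write that $\cur_p$ points to is at or below a write seen by $p$, and conversely. The command is therefore $\fen_p:=t_p$, where $t_p=\fen_p\sqcup\bigsqcup_{y}\acq_y(\cur_p)$.
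\item[RMW] This reads the last write, issues a fence, and writes. With $t=t_p\sqcup u_{p,x}$, the command is $\cur_p:=u_{p,x}$; $\fen_p:=t$; $\wrt(p,x,d,t)$. A full fence is an RMW on a dedicated location.
\end{description}
We have merged into each read and RMW the silent update that marks its source as seen, and we postpone garbage collection until the memory settles. Neither change affects the reachable control states and last values. The plain configurations of \cite{unified} correspond to our plain states, up to order edges and fences that no later step can observe.

We do not cover unbounded store buffers, models that insert writes into the middle of a list, or models without per-location coherence, such as WRA and FIFO consistency.

\section{Fairness for Verification and Synthesis}
\label{sec:games}

\subsection{Memory Fairness}

A \emph{memory policy} $\mu$ gives, for each history that ends with a command producing a state $S$, a distribution over $\{T: S\silent T\}$.

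\begin{definition}[Settling Policy]
\label{def:settling}
A memory policy is \emph{settling} if there are $\varepsilon\in(0,1)$ and numbers $\eta(S,T)>0$ such that, after every such history, $\plain(S)$ has probability at least $\varepsilon$, and each $T$ with $S\silent T$ has probability at least $\eta(S,T)$.
\end{definition}

For example, the memory may settle with probability $\varepsilon$, and otherwise perform a geometrically distributed number of random single updates.

An arena and a policy define a stochastic game $\Gm_\mu$. Strategies may depend on the whole history and on private random bits. A player \emph{guarantees} $\beta$ with a strategy if it wins with probability at least $\beta$ against every strategy of the opponent.

\begin{remark}
Probabilistic memory fairness \cite{unified} only asks that plain states recur almost surely. Against an adversary, this does not determine the verdict. Let $p_0$ write bits of the scheduler's choice to $x$, some of them marked as tests. Consider the property: ``if there are infinitely many tests, each directly followed by a read of $p_1$, then one of these reads returns the tested bit.'' It holds almost surely under every settling policy.

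Now let a state of size $n$ stay unchanged with probability $1-1/n$, settle with probability $1/(2n)$, and otherwise move to a uniformly chosen successor. Plain states still recur, since sizes grow by at most one per round and $\sum 1/n$ diverges. But before the $j$-th test, the scheduler can issue writes until the size reaches $2^{j+1}$, and then test the bit that $p_1$ does not see. He falsifies the property with probability at least $1/2$.
\end{remark}

\subsection{The Bounded Game}
\label{sec:bounded}

We divide plays into \emph{phases}, which lead from one plain configuration to another. The \emph{outcome} of a phase is the pair of its largest priority and its final plain configuration. The set $O$ of outcomes is finite, and the sequence of outcomes determines the winner.

A \emph{position} is a triple $\pi=(k,c,S)$, where $k$ is the largest priority so far in the phase. Its \emph{exit} is the outcome $\out(\pi)=(k,(c,\plain(S)))$. A phase from a plain configuration $s=(c,S)$ starts at $\pi_s=(0,c,S)$.

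A \emph{move} at $\pi$ is a pair $(T,a)$ with $S\silent T$ and $a\in A$. A move, a reply $b$, and a face $g$ lead to the \emph{successor} position
\[
(\max(k,k'),\,c',\,\kappa(T)),\qquad\text{where }(c',\kappa,k')=\delta(c,\obs(T),a,b,g).
\]

\begin{definition}[Bounded Game]
For $N\ge1$, the game $\Gm_N$ is played in phases, starting from $s_0$. In each round, the scheduler picks a move, the controller replies, and the die determines the successor. The phase then ends if this was its $N$-th round, or if a fair coin says so, or, failing that, if the scheduler chooses to end it. The outcome is the exit of the last position, and the next phase starts from its configuration.
\end{definition}

In $\Gm_N$, the scheduler thus chooses the silent updates himself, but only for $N$ rounds at a time. All states have size at most $|\X|+N$. Hence $\Gm_N$ is a finite turn-based stochastic parity game. In such games, and in particular in finite parity MDPs, the value exists and is computable, and each player has a computable optimal strategy that is pure and memoryless \cite{cjh}.

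To choose $N$, we use the following theorem, which we prove in Sec.~\ref{sec:reach}.

\begin{theorem}[Alternating Reachability]
\label{thm:alt}
Let $Q$ be a finite set. For each $q\in Q$ and each observation $o$, let $\varphi_{q,o}$ be a positive Boolean formula, possibly constant, whose atoms are pairs $(q',\kappa)$ of an element of $Q$ and a command. Define sets of states as follows. Let $U^0_q=\emptyset$. Let $S\in U^{n+1}_q$ iff there is $T$ with $S\silent T$ such that $\varphi_{q,\obs(T)}$ holds when each atom $(q',\kappa)$ is read as $\kappa(T)\in U^n_{q'}$.

Then one can compute $N_0\geq 1$ such that $U^n_q=U^{N_0}_q$ for all $q$ and all $n\ge N_0$.
\end{theorem}

Membership in $U^n_q$ is decidable for each $n$, because $\silent$ is finitely branching.

We next describe what the controller can achieve in one phase. A \emph{reply strategy} from $\pi$ chooses $b$ as a function of the moves and faces so far. A \emph{run tree} consistent with it has root $\pi$. Each node is either a leaf, or carries a move and has one child per face, namely the successor under that move and the prescribed reply. The \emph{yield} of a run tree is the set of exits of its non-root nodes.

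A \emph{family} is a set $\Fam\subseteq 2^O$ with $\emptyset\in\Fam$. It is \emph{$n$-enforceable} at $\pi$ if, for some reply strategy, every consistent run tree of height at most $n$ has its yield in $\Fam$.

\begin{lemma}[Cutoff]
\label{lem:cutoff}
One can compute $N_0\ge 1$ with the following property. If $\Fam$ is $N_0$-enforceable at $\pi$, then one can compute a reply strategy for which every finite consistent run tree from $\pi$, of any height, has its yield in $\Fam$.
\end{lemma}

\begin{proof}
Fix a position $\pi=(k,c,S)$ and a move $(T,a)$. For a reply $b$, let $\pi_g=(k_g,c_g,\kappa_g(T))$, $g\in G$, be the successors. A \emph{split} of $\Fam$ is a reply $b$ together with families $(\Fam_g)_{g\in G}$ such that
\[
\bigcup_{g\in G}\big(\{\out(\pi_g)\}\cup E_g\big)\in\Fam\qquad\text{whenever $E_g\in\Fam_g$ for all $g$.}
\]
The last values of $\kappa_g(T)$ are determined by $\obs(T)$ and $\kappa_g$. Hence the set of splits depends only on $k$, $c$, $\Fam$, $\obs(T)$, and $a$.

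Every family is $0$-enforceable. We claim that $\Fam$ is $(n+1)$-enforceable at $\pi$ iff every move has a split in which each $\Fam_g$ is $n$-enforceable at $\pi_g$. Given such splits, we reply $b$ and continue with the strategies for the $\Fam_g$. Conversely, given a strategy, we take its reply $b$, and let $\Fam_g$ be the set of yields of the run trees of height at most $n$ that are consistent with its continuation from $\pi_g$. This is a split, because the subtrees below different children can be chosen independently.

Now apply Thm.~\ref{thm:alt}, where $Q$ is the set of triples $(k,c,\Fam)$ and
\[
\varphi_{(k,c,\Fam),o}=\bigvee_{a\in A}\ \bigwedge_{\text{splits }(b,(\Fam_g)_g)}\ \bigvee_{g\in G}\ \big((k_g,c_g,\Fam_g),\kappa_g\big).
\]
By the claim, $S\in U^n_{(k,c,\Fam)}$ iff $\Fam$ is not $n$-enforceable at $(k,c,S)$. We obtain $N_0$ such that, at every position, $N_0$-enforceability implies $(N_0+1)$-enforceability.

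The reply strategy maintains a family that is $N_0$-enforceable at the current position, starting with $\Fam$. On each move, it finds a split whose families are $N_0$-enforceable at the successors. It replies accordingly, and keeps $\Fam_g$ when the die shows $g$. By induction from the leaves, the yield of the subtree at each node of a finite run tree belongs to the family maintained at that node.
\qed
\end{proof}

\subsection{From Supports to Probabilities}

Lemma~\ref{lem:cutoff} controls which outcomes of a phase are possible. We must also control their probabilities, which can be arbitrarily small in long phases.

Let $\mathcal S$ be a set of nonempty subsets of $O$, and let $0<\theta\le1/|O|$. For $E\in\mathcal S$, the distributions that have support $E$ and give each of its elements probability at least $\theta$ form a polytope. We write $\Delta_\theta(\mathcal S)$ for the convex hull of the union of these polytopes. It is a closed convex set.

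Consider a possibly infinite run tree whose root is not a leaf. The \emph{$\varepsilon$-walk} starts at the root and repeatedly moves to a uniformly chosen child. On arrival, it stops with probability $\varepsilon$ at an inner node, and with probability $1$ at a leaf. A \emph{pruning} of the tree is obtained by turning some non-root nodes into leaves.

\begin{lemma}[Decomposition]
\label{lem:gap}
There is $\theta>0$, depending only on $\varepsilon$, $|G|$, and $|O|$, with the following property. If every finite pruning of such a tree has its yield in $\mathcal S$, then the law $P$ of the exit at which the $\varepsilon$-walk stops belongs to $\Delta_\theta(\mathcal S)$.
\end{lemma}

\begin{proof}
The walk stops almost surely, and the support of $P$ is the yield of the tree. List it as $e_1,\dots,e_m$, in order of non-increasing probability. Let $\Lambda=|O||G|/\varepsilon$. Call $j$ a \emph{cut} if $j=m$ or $P(e_j)>\Lambda P(e_{j+1})$.

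We claim that $E_j=\{e_1,\dots,e_j\}$ belongs to $\mathcal S$ for every cut $j$. Let $Z=\{e_{j+1},\dots,e_m\}$. Call a node \emph{risky} if one of its children has its exit in $Z$. When the walk first moves down from a risky node, it stops at the next node with an exit in $Z$ with probability at least $\varepsilon/|G|$. Hence the probability that it ever moves down from a risky node is at most
\[
P(Z)\,|G|/\varepsilon<P(e_j).
\]
It follows that every $e\in E_j$ is the exit of a non-root node that has no risky proper ancestor. Choose one such node for each $e\in E_j$, and take the pruning whose inner nodes are exactly their proper ancestors. This pruning is finite, and its yield is $E_j$. The claim follows.

Let $j_1<\dots<j_r=m$ be the cuts, and let $j_0=0$. Put $w_i=P(e_{j_i})$ for $1\le i\le r$, and $w_{r+1}=0$. For $j_{i-1}<j\le j_i$, put $h(e_j)=P(e_j)/w_i$. As there is no cut strictly between $j_{i-1}$ and $j_i$, we have $1\le h(e_j)\le\Lambda^{|O|}$. Telescoping gives
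\[
P=\sum_{i=1}^r (w_i-w_{i+1})\cdot h\cdot\mathbf 1_{E_{j_i}},
\]
with positive coefficients. After normalization, the $i$-th summand is a distribution with support $E_{j_i}\in\mathcal S$, whose nonzero probabilities are at least $\theta=1/(|O|\Lambda^{|O|})$.
\qed
\end{proof}

The next lemma shows that only the supports matter within $\Delta_\theta$.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $W$ be the winning condition of either player. For each plain configuration $s$, let $\mathcal D_s$ be a finite nonempty set of distributions on $O$, and let $\mathcal S_s$ be the set of their supports. Suppose that every choice of one distribution from each $\mathcal D_s$ gives a Markov chain that satisfies $W$ from $s_0$ with probability at least $u$.

Then for each $0<\theta\le1/|O|$ there is $u'$, positive if $u>0$ and equal to $1$ if $u=1$, with the following property. Consider a random sequence of outcomes from $s_0$. If the law of the next outcome, given the previous ones, always belongs to $\Delta_\theta(\mathcal S_s)$ for the current configuration $s$, then the sequence satisfies $W$ with probability at least $u'$.
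\end{lemma}

\begin{proof}
Consider the finite MDP whose actions at $s$ are the vertices of the polytopes that define $\Delta_\theta(\mathcal S_s)$. An action draws an outcome $(k,s')$, emits priority $k$, and moves to $s'$. Let $u'$ be the least probability of $W$ in this MDP. By writing each conditional law as a convex combination of actions, we see that the given sequence has the law of the outcomes under some randomized strategy. It therefore satisfies $W$ with probability at least $u'$.

The minimum $u'$ is attained by a pure memoryless strategy. The resulting Markov chain has the same graph as one of the chains in the hypothesis. In a finite Markov chain, whether a parity condition has probability $0$, and whether it has probability $1$, depend only on the graph.
\qed
\end{proof}

\subsection{Equivalence of the Games}

\begin{theorem}[Equivalence Result]
\label{thm:main}
Given an arena over a view machine, one can compute $N_0$ such that for every $N\ge N_0$, every settling policy $\mu$, and each of the two players, the following are equivalent.
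\begin{enumerate}
\item The player can guarantee probability $1$ in the finite game $\Gm_N$.
\item The player can guarantee probability $1$ in $\Gm_\mu$ (almost-sure winning).
\item The player can guarantee every $\beta<1$ in $\Gm_\mu$ (limit-sure winning).
\end{enumerate}
If they hold, one can compute a strategy for item 2 that does not depend on $\mu$.
\end{theorem}

\begin{proof}
Take $N_0$ from Lemma~\ref{lem:cutoff}, and let $N\ge N_0$. Let $\tau$ and $\sigma$ be pure memoryless optimal strategies in $\Gm_N$ for the controller and the scheduler, respectively. For each player, we construct a strategy in $\Gm_\mu$ with the following property.
\begin{quote}
$(\ast)$ It guarantees a positive probability if the player's value in $\Gm_N$ is positive, and probability $1$ if that value is $1$.
\end{quote}
This proves that item 1 implies item 2, which trivially implies item 3. If item 1 fails, the opponent has a positive value in $\Gm_N$, and $(\ast)$ for the opponent refutes item 3.

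We use one observation throughout. If both players use pure strategies in a phase of $\Gm_N$, its possible courses form a run tree of height between $1$ and $N$. Because of the coin, the support of the outcome is exactly the yield of this tree.

\medskip\noindent\emph{The controller.}
Let $\mathcal D_s$ be the finite set of laws of the outcome of a phase of $\Gm_N$ from $s$, when $\tau$ plays against a pure, possibly history-dependent, scheduler. A choice of one law for each $s$ is realized by a scheduler strategy in $\Gm_N$. The hypothesis of Lemma~\ref{lem:transfer} therefore holds, with $u$ the controller's value.

Every run tree from $\pi_s$ that is consistent with $\tau$ and has height between $1$ and $N$ arises from such a scheduler. So $\mathcal S_s\cup\{\emptyset\}$ is $N$-enforceable at $\pi_s$, and hence $N_0$-enforceable. Let $\tau_s$ be the reply strategy from Lemma~\ref{lem:cutoff}.

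In $\Gm_\mu$, the controller starts a new phase whenever the configuration is plain. In a phase from $s$, she follows $\tau_s$. She regards the state $T$ drawn by the memory, together with the scheduler's next option $a$, as the move $(T,a)$.

Consider one phase, and condition on the past and on the scheduler's random bits. We realize each draw of the memory in two stages. An independent coin of bias $\varepsilon$ decides whether to force the memory to settle. If it does not, the state is drawn from the residual distribution, using an independent random number attached to the current history. Condition on all these random numbers as well.

Only the dice and the $\varepsilon$-coins are now random. As long as no coin fires, the play is a function of the dice, and this function is a run tree consistent with $\tau_s$. Its leaves are the non-root nodes at which the residual draw is plain. The phase is the $\varepsilon$-walk on this tree. Every finite pruning has a nonempty yield, which belongs to $\mathcal S_s$ by the choice of $\tau_s$. By Lemma~\ref{lem:gap}, the law of the outcome belongs to $\Delta_\theta(\mathcal S_s)$.

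This set is closed and convex, so the law remains in it when we average and condition only on the previous outcomes. Lemma~\ref{lem:transfer} now gives $(\ast)$.

\medskip\noindent\emph{The scheduler.}
This time, let $\mathcal D_s$ be the set of laws of the outcome when $\sigma$ plays against a pure controller. The hypothesis of Lemma~\ref{lem:transfer} holds, with $u$ the scheduler's value.

In $\Gm_\mu$, the scheduler simulates a phase of $\Gm_N$. Its first move involves no choice of silent update, since the state is plain. After each round, at a position $\pi$, he tosses a private fair coin. He continues with option $a$ if all of the following hold: fewer than $N$ rounds have been played in the phase, the coin says to continue, $\sigma$ continues with a move $(T,a)$, and the memory has in fact drawn $T$.

Otherwise he \emph{quits}: he waits until the state is plain, and then starts the next phase. The wait is almost surely finite. It has priority $0$, and changes neither the control state nor the last values. The outcome of the phase is therefore $\out(\pi)$.

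Under this strategy, all states have size at most $|\X|+N$. Let $\eta_0$ be the least of the finitely many numbers $\eta(S,T)$ for such states. Condition on the past and on the controller's random bits. Until the scheduler quits, her replies are a function of the dice. Together with $\sigma$, they determine a run tree whose yield belongs to $\mathcal S_s$. The scheduler quits at a non-root node of this tree, and he quits at each such node with probability at least $(\eta_0/(2|G|))^N$.

The law of the outcome thus belongs to $\Delta_\theta(\mathcal S_s)$ for a fixed $\theta>0$. We average as before, and Lemma~\ref{lem:transfer} gives $(\ast)$.

Both strategies are computable, and neither refers to $\mu$.
\qed
\end{proof}

\subsection{Verification Algorithms}

To solve a game, we compute $N_0$ and solve $\Gm_{N_0}$.

\begin{corollary}[Verification and Synthesis]
\label{cor:games}
Consider a finite-state, possibly randomized, program over a view machine, an $\omega$-regular specification, and a settling policy. For players with perfect information and a scheduler that may wait, the following questions are decidable, and their answers do not depend on the policy.
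\begin{enumerate}
\item Can the controller ensure the specification almost surely against all schedulers? In particular, for a program without controller choices, does the specification hold almost surely under every scheduler?
\item Can the scheduler violate the specification almost surely against all controllers?
\end{enumerate}
\end{corollary}

The proof of Thm.~\ref{thm:main} also describes the counterexamples. If the first answer is negative, then a finite-memory randomized scheduler witnesses this without ever letting the size of the state exceed $|\X|+N_0$.

We finally return to the setting of \cite{unified}, in which the scheduler is fair or random as well. Neither waiting nor a settling policy is needed here.

\begin{corollary}[Fair Model Checking]
\label{cor:markov}
Consider the executing machine of \cite{unified}, with the propagation unit of Sec.~\ref{sec:unit} and transaction buffers of a given finite capacity. Model checking of stutter-insensitive $\omega$-regular properties is decidable under repeatedly plain $\alpha$-fairness, and so is almost-sure model checking under probabilistic memory fairness. If the transition probabilities are computable, the probability of the property can be approximated to any precision.
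\end{corollary}

\begin{proof}
By \cite[Secs.~4.5 and 4.6]{unified}, these problems reduce to two kinds of queries on the product of the machine with an automaton: whether a given plain configuration can reach another, and whether it can reach a given automaton state.

Let $Q$ record the control state, the automaton state, and the bounded buffers with their speculation trackers. A target is a condition on $q\in Q$ and on the last values, because the unit can always be made plain by silent updates. Let $\varphi_{q,o}$ be true if $(q,o)$ meets this condition. Otherwise, let it be the disjunction of the pairs $(q',\kappa)$ over all steps available at $q$ under $o$. The target is reachable from $(q,S)$ iff $S\in\bigcup_nU^n_q$. This is decidable by Thm.~\ref{thm:alt}.
\qed
\end{proof}

\section{Reachability Subroutines}
\label{sec:reach}

It remains to prove Thm.~\ref{thm:alt}. Messages refer to other messages through their views, so an ordering of the lists by subwords does not account for the structure of a state. We instead compare states by maps between their lattices of views.

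\subsection{Morphisms as Simulations}

The \emph{label} $\lab(V)$ of a view records, for each location $x$, the value $\val(x,V(x))$ and whether $V(x)=n_x$. There are finitely many labels.

\begin{definition}[Morphism]
A \emph{morphism} from $S$ to $S'$ is a monotone map $f$ from the views of $S$ to the views of $S'$ such that, for all views $V$, locations $x$, and registers $r$:
\begin{description}
\item[(M1)] $\lab(f(V))=\lab(V)$;
\item[(M2)] $\acq_x(f(V))\le f(\acq_x(V))$;
\item[(M3)] $r^{S'}\le f(r^S)$.
\end{description}
We write $S\preceq S'$ if there is such a morphism.
\end{definition}

Morphisms need not be injective, nor act separately on each location. Identities and composites of morphisms are morphisms, so $\preceq$ is a quasi-order. It is decidable by exhaustive search. Intuitively, (M2) and (M3) allow $S'$ to lag behind, since it can catch up by silent updates.

\begin{lemma}[Simulation]
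\label{lem:sim}
If $S\preceq S'$ and $S\silent T$, then there is $T'$ such that $S'\silent T'$, $\obs(T')=\obs(T)$, and $\kappa(T)\preceq\kappa(T')$ for every command $\kappa$.
\end{lemma}

Note that $T'$ is chosen before the command. This is what makes the lemma applicable to games.

\begin{proof}
Let $f$ be a morphism from $S$ to $S'$. By (M1), it maps the greatest view to the greatest view, and $S$ and $S'$ have the same last values. If $T=\plain(S)$, we can therefore take $T'=T$.

Otherwise, obtain $T'$ from $S'$ by setting each $\cur_p$ to $f(\cur_p^T)$. We have $S'\silent T'$, since $\cur_p^{S'}\le f(\cur_p^S)\le f(\cur_p^T)$. Moreover, $f$ is a morphism from $T$ to $T'$, and (M1) gives $\obs(T')=\obs(T)$.

We show by induction that every term $t$ satisfies
\begin{equation}
\label{eq:terms}
t^{T'}\le f(t^T).
\end{equation}
For $\bot$ this is trivial, for registers it is (M3), and for joins it follows from monotonicity. For $\tp_x(t)$, the view $f(\tp_x(t^T))$ is above $f(t^T)\ge t^{T'}$, and by (M1) it points to the last message at $x$. It is thus above $\tp_x(t^{T'})$. For $\acq_x(t)$, the grammar ensures that $t$ is $\cur_p$ or has the form $\tp_x(t_0)$. In both cases, $t^{T'}$ and $f(t^T)$ have the same $x$-entry. Hence
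\[
\acq_x(t^{T'})\le\acq_x(f(t^T))\le f(\acq_x(t^T)).
\]

If $\kappa$ has no write, (\ref{eq:terms}) shows that $f$ is a morphism from $\kappa(T)$ to $\kappa(T')$. Suppose that $\kappa$ contains $\wrt(p,x,d,t)$, and let $n$ and $n'$ be the last indices at $x$ in $T$ and $T'$. For a view $V$ of $\kappa(T)$, let $V^\circ=V[x\mapsto\min(V(x),n)]$, and define
\[
f^+(V)=\begin{cases} f(V^\circ) & \text{if } V(x)\le n,\\ f(V^\circ)[x\mapsto n'+1] & \text{if } V(x)=n+1.\end{cases}
\]
This map extends $f$, is monotone, and satisfies (M1).

By monotonicity, (M2) only requires that $\mv(y,f^+(V)(y))\le f^+(\acq_y(V))$ for every $y$. If $V$ points to an old message at $y$, then $V(y)=V^\circ(y)$ and $f^+(V)(y)=f(V^\circ)(y)$. The left-hand side is then at most
\[
\acq_y(f(V^\circ))\le f(\acq_y(V^\circ))\le f^+(\acq_y(V)).
\]
Otherwise $y=x$, and both $V$ and $f^+(V)$ point to the new messages. The left-hand side is then $t^{T'}\le f(t^T)\le f^+(V\sqcup t^T)$, as required.

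Finally, (\ref{eq:terms}) gives (M3) for all registers other than $\cur_p$. Let $W$ and $W'\le f(W)$ be the values of $\cur_p$ after the assignments. After the write, we have
\[
W'[x\mapsto n'+1]\le f(W[x\mapsto n])[x\mapsto n'+1]=f^+(W[x\mapsto n+1]).
\]
Thus $f^+$ is a morphism from $\kappa(T)$ to $\kappa(T')$.
\qed
\end{proof}

\subsection{The Well-Quasi-Order}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has an element that is below a later one. Finite products of wqos are wqos, and in a wqo every increasing sequence of upward closed sets stabilizes \cite{acjt,fs}.

We use Kruskal's theorem \cite{kruskal} in the following form. On finite ordered trees with labels from a finite set, let $\alpha(t_1,\dots,t_m)\trianglelefteq\alpha'(t'_1,\dots,t'_n)$ hold if either
\begin{enumerate}
\item $\alpha(t_1,\dots,t_m)\trianglelefteq t'_j$ for some $j$; or
\item $\alpha=\alpha'$, and there are $j_1<\dots<j_m$ with $t_i\trianglelefteq t'_{j_i}$ for all $i$.
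\end{enumerate}
Then $\trianglelefteq$ is a wqo.

We shall unfold the lattice of views into a tree. A view then has many copies, which an embedding of trees may send to different views. The key point is that the join of these images is still a correct image, because at each location it agrees with one of them.

\begin{theorem}[Well-Quasi-Order]
\label{thm:wqo}
For fixed finite sets of locations, values, and registers, $\preceq$ is a wqo on states.
\end{theorem}

\begin{proof}
For a view $V$ of a state, let $F(V)=\{x:\acq_x(V)\ne V\}$. We define a tree $\Tr(V)$ whose root has label $(\lab(V),F(V))$. The children of the root are the trees $\Tr(\acq_x(V))$ for $x\in F(V)$, in a fixed order of locations, followed by one node with a special label $\bullet$. The children of that node are the trees $\Tr(W)$ for all $W>V$, in any order. The tree is finite, since views strictly increase along its branches.

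By Kruskal's theorem, every infinite sequence of states has a state $S$ and a later state $S'$ such that
\[
\Tr(\bot)\trianglelefteq\Tr'(\bot)\qquad\text{and}\qquad\Tr(r^S)\trianglelefteq\Tr'(r^{S'})\ \text{ for every register } r.
\]
Here $\Tr$ and $\Tr'$ denote the trees of $S$ and $S'$. We construct a morphism from $S$ to $S'$.

Write $V\lhd V'$ if $\Tr(V)\trianglelefteq\Tr'(V')$ holds by clause 2, that is, with the roots matched. Every node of $\Tr'(V')$ that is not labeled $\bullet$ is the root of a tree $\Tr'(W')$ with $W'\ge V'$. Unfolding clause 1 therefore gives
\begin{equation}
\label{eq:descend}
\Tr(V)\trianglelefteq\Tr'(V')\quad\Longrightarrow\quad V\lhd W'\ \text{ for some } W'\ge V'.
\end{equation}
Whenever $V\lhd V'$, the following hold.
\begin{description}
\item[(a)] $\lab(V)=\lab(V')$ and $F(V)=F(V')$.
\item[(b)] For every $W\ge V$, there is $W'\ge V'$ with $W\lhd W'$.
\item[(c)] For every $x$, there is $W'\ge\acq_x(V')$ with $\acq_x(V)\lhd W'$.
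\end{description}
Property (a) holds because the roots have equal labels. For (b), the tree $\Tr(W)$ is a subtree of $\Tr(V)$, so $\Tr(W)\trianglelefteq\Tr'(V')$ and (\ref{eq:descend}) applies. For (c), if $x\notin F(V)=F(V')$, we take $W'=V'$. Otherwise, note that the two roots have equally many children, so clause 2 matches them position by position. This gives $\Tr(\acq_x(V))\trianglelefteq\Tr'(\acq_x(V'))$, and (\ref{eq:descend}) applies again.

Now define
\[
f(V)=\bigsqcup\,\{V':V\lhd V'\}.
\]
The set is nonempty, by (\ref{eq:descend}) for $\bot$ and by (b). Property (b) also shows that $f$ is monotone. Condition (M3) follows from (\ref{eq:descend}) for the registers.

Fix $V$ and $x$. As joins are pointwise maxima, there is $V'$ with $V\lhd V'$ and $f(V)(x)=V'(x)$. By (a), the labels of $V$ and $f(V)$ agree at $x$, which proves (M1). By (c), we have $\acq_x(V')\le f(\acq_x(V))$. Together with monotonicity, this gives
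\[
\acq_x(f(V))=f(V)\sqcup\mv(x,V'(x))\le f(V)\sqcup\acq_x(V')\le f(\acq_x(V)),
\]
which is (M2).
\qed
\end{proof}

\subsection{Computing Predecessors}

To make the order effective, we show how to discard the messages that a step does not need.

Let $K$ be a set of messages of $S$ that contains the last message of every location. A \emph{$K$-view} is a view that points only to messages in $K$. Let $\lceil V\rceil$ be the least $K$-view above $V$, which is obtained by rounding each entry up. The state $S|K$ keeps the messages in $K$, and replaces every view $V$ held by a message or a register with $\lceil V\rceil$. We identify the views of $S|K$ with the $K$-views of $S$. This identification preserves labels.

\begin{lemma}[Restriction]
\label{lem:restrict}
\begin{enumerate}
\item $S|K\preceq S$. In particular, $\plain(S)\preceq S$.
\item If a morphism from $S_0$ to $S$ takes only $K$-views as values, then $S_0\preceq S|K$.
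\item If all current views of $S$ are $K$-views, then $\obs(S|K)=\obs(S)$, and $\kappa(S|K)=\kappa(S)|K^+$ for every command $\kappa$. Here $K^+$ is $K$ together with the message written by $\kappa$, if there is one.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, the inclusion of the $K$-views is a morphism, because $V\le\lceil V\rceil$. Keeping only the last messages gives $\plain(S)$.

For item 2, we use the same map. The right-hand sides of (M2) and (M3) are $K$-views, so the inequalities survive rounding up their left-hand sides.

For item 3, the observed messages are all kept. Rounding preserves the least view and joins, and commutes with $\tp_x$. It also commutes with $\acq_x$ on views that point into $K$ at $x$. Terms acquire only current and last messages, and these are in $K$. Hence $t^{S|K}=\lceil t^S\rceil$ for every term $t$. Finally, adding the new message to $K$ does not change the rounding of old entries, since the previous last message is in $K$.
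\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:alt}]
The formulas are positive, so $U^n_q\subseteq U^{n+1}_q$. By Lemma~\ref{lem:sim} and induction on $n$, each $U^n_q$ is upward closed. We compute a \emph{basis} of each of these sets, that is, a finite subset of which it is the upward closure.

For $n=0$, the bases are empty. Suppose that we have bases of the sets $U^n_{q'}$. Let $v$ bound the number of views of their elements, let $m$ bound the number of atoms in a formula, and let $h$ be the number of processes. We claim that every $S\in U^{n+1}_q$ is above an element of $U^{n+1}_q$ of size at most
\[
L=|\X|\,(1+h+mv).
\]

Let $T$ witness $S\in U^{n+1}_q$. If $T=\plain(S)$, then $T$ also witnesses $\plain(S)\in U^{n+1}_q$, and we are done by Lemma~\ref{lem:restrict}(1).

Otherwise, $S$ and $T$ have the same store. For each atom $(q',\kappa)$ of $\varphi_{q,\obs(T)}$ that is true at $T$, choose a morphism from a basis element of $U^n_{q'}$ to $\kappa(T)$. Let $K$ consist of the last messages of $T$, the messages that its current views point to, and the messages of $T$ that the values of these morphisms point to. Then $|K|\le L$.

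Rounding is monotone, so $S|K\silent T|K$. By Lemma~\ref{lem:restrict}(3), the state $T|K$ has the same observation as $T$, and $\kappa(T|K)=\kappa(T)|K^+$. By Lemma~\ref{lem:restrict}(2), the latter state is above the chosen basis element. Every atom of the formula that is true at $T$ is thus true at $T|K$, and so $S|K\in U^{n+1}_q$. Since $S|K\preceq S$, the claim follows.

The elements of $U^{n+1}_q$ of size at most $L$ therefore form a basis, which we find by enumeration. By comparing bases, we can test whether $U^{n+1}_q=U^n_q$ for all $q$. By Thm.~\ref{thm:wqo}, this eventually happens, and from then on the sets are constant.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Fairness and Games}

The closest work is \cite{unified}, which extends the probabilistic treatment of TSO in \cite{ptso}. From these papers we take the use of plain configurations as checkpoints, the alternation of instructions with random batches of updates, and the idea of comparing the system with a bounded version of itself. Neither paper has an adversarial scheduler or a controller. Under eventual propagation \cite{makingfair}, recent work gives methods for proving liveness \cite{bargmann} and fair non-termination \cite{haas}, rather than general decision procedures.

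Games under TSO were studied by Spengler and Sil \cite{spenglersil} and by Spengler \cite{spengler}. They have safety or reachability objectives, and memory updates are controlled by the players. In \cite{spengler}, the games reduce to single-process games without fairness, and are undecidable with it.

Stochastic games on lossy channel systems are decidable for almost-sure B\"uchi objectives \cite{lossygames}, and for almost-sure parity objectives when both players use finite memory \cite{acms}. That restriction cannot be removed \cite{bbs}. We avoid it through waiting and the uniform bound in Def.~\ref{def:settling}, neither of which is assumed for lossy channels. There is also a structural difference: a larger channel content can become a smaller one, whereas a larger state of a view machine can in general only simulate a smaller one. The grouping of probabilities by magnitude in Lemma~\ref{lem:gap} is in the spirit of the analysis of limit-sure winning in concurrent games \cite{dah}.

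\subsection{Framework}

Backward computation over a wqo is the method of well-structured transition systems \cite{acjt,fs}. It underlies the decidability of reachability under TSO and PSO \cite{abbm}, under SRA and WRA \cite{lahavboker}, under localized release-acquire \cite{lra}, and under the relaxed fragment of the promising semantics with boundedly many promises \cite{ps2}. These proofs construct a separate lossy semantics for each model.

For SRA alone, the trace-preserving semantics of Lahav and Boker \cite{lahavboker} already accommodates a product with an automaton, as anticipated in \cite[Sec.~5.2]{unified}. Our theorem adds alternation, and treats all view machines at once by ordering their operational states directly. It does not subsume the cited results on models outside our class.

\section{Future Work and Perspective}
\label{sec:concl}

\subsection{Future Work}

Our results on games are qualitative: we do not compute or approximate values strictly between $0$ and $1$. We also give no upper bound on the complexity, which is non-primitive recursive already for reachability under SRA \cite{lahavboker}.

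Perfect information is a conservative assumption about the scheduler, but a generous one about the controller. It would be useful to synthesize controllers that observe only the values their program reads. Games over WRA also need a further idea, since that model has no coherence order to determine the state to which the memory settles.

\subsection{Perspective}

Two features of append-only memory carry the proofs. A join of views agrees at each location with one of its arguments, and this turns embeddings of trees into simulations. Every state also has a unique synchronized counterpart, which the scheduler can reach by waiting and cannot prevent the memory from reaching. Together, these features let us assume that the memory is benign, make no such assumption about the scheduler, and still decide almost-sure liveness.

\end{document}
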